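# Contact Sets of the Makarov Bounds and the Cost of Uniform Inference for Conditional Distributions of Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a Makarov bound a single joint distribution of potential outcomes can touch, and what it costs to cover the distribution of treatment effects rather than its bounds. For arbitrary marginals, the ranks at which contact occurs lie on one increasing and one decreasing curve. Consequently, with two independent samples, the empirical lower bound minus $t(1/n_1+1/n_0)^{1/2}$ fails somewhere with asymptotic probability at most $2e^{-2t^2}$, uniformly over all joint distributions. The constant 2 is best possible, whereas no constant suffices for covering the bound itself. If the densities are uniformly continuous and positive exactly on intervals, there is at most one contact in any compact range where the bound is nontrivial. On such a range, one-sided pointwise normal limits are asymptotically simultaneous whenever the estimated bound has a continuous, nondegenerate Gaussian limit. We also obtain the sharp bounds under the two stochastic dominance assumptions of Lee (2021).

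## 1 Introduction

This paper studies confidence bands for the distribution of treatment effects in a subpopulation. Lee (2021) bounds this distribution by the Makarov bounds, both under unconfoundedness and under stochastic dominance restrictions on an endogenous treatment. He then covers the bounds uniformly over effect sizes, allowing the optimizers that define them to be non-unique. He observes that the resulting confidence set is probably conservative and that the bounds are sharp only pointwise.

These observations lead to a question. In large samples, a band can miss the true distribution only where that distribution nearly touches a bound. Every point of a bound is touched by some population, but how many can be touched by the same population?

We first answer this question for arbitrary marginal distributions. In rank coordinates, the optimizers that a band for the bound must account for can fill a triangle. Those at which one population attains the bound always lie on two monotone curves. This yields a closed-form band that is asymptotically valid over the whole line, with no tuning parameter for the optimizers. Its error probability is at most twice that of the one-sided Smirnov test, and the factor two cannot be improved.

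We then consider uniformly continuous densities whose positivity sets are intervals. On a compact range where the bound is nontrivial, a population can now touch it at only one effect size. If the estimated bound has a continuous, nondegenerate Gaussian limit, the critical value 1.645 therefore gives a one-sided band with worst-case asymptotic coverage of exactly 95%. More generally, any monotone pointwise confidence limit that overshoots the bound by at most $w$ becomes simultaneous after a correction of order $o(w)$. For Lipschitz densities the correction is $O(w^{4/3})$, and this exponent is optimal. These results extend to averages of Makarov bounds. One such average is the sharp upper bound under Lee's dominance assumptions, which we derive and which improves on his.

The bounds are due to Makarov (1982), Rüschendorf (1982), and Frank et al. (1987). Fan and Park (2010) develop pointwise inference for them. The closest work on identification is Firpo and Ridder (2019), who show that the values of the distribution at two or more points are restricted beyond the pointwise bounds. Firpo et al. (2023), whose method Lee adapts, note that their band is likely conservative and point to this lack of uniform sharpness. We quantify its consequences for inference.

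Imai and Okamoto (2026) extend the interval of Imbens and Manski (2004) to functions. Their band is exact over the class of all functions lying between two bounds, so it requires the quantile of a supremum. Ruiz and Padilla (2022) and Fava (2024) obtain finite-sample statements from two Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities. Fava's one-sided margin is $\sqrt{\log(2/\alpha)/2}\,(n_1^{-1/2}+n_0^{-1/2})$. We show that the last factor can asymptotically be replaced by $(1/n_1+1/n_0)^{1/2}$. Caughey et al. (2023), Chen and Li (2024), and Du and Li (2026) obtain simultaneous bands by inverting randomization tests, with no correction across quantiles. Those results concern particular test statistics and, primarily, the units in the experiment.

Section 2 gives the bounds and the structure of contact sets. Section 3 defines the bands, and Section 4 establishes their coverage. Section 5 evaluates them in Lee's simulation design, and Section 6 concludes. Proofs are in the Appendix.

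We write $\Rightarrow$ for weak convergence, $\Phi$ for the standard normal distribution function, $z_\beta=\Phi^{-1}(\beta)$, and $\operatorname{med}$ for the median of three numbers. The processes $\mathbb B,\mathbb B_1,\mathbb B_0$ are independent Brownian bridges. Probabilities are outer probabilities where necessary.

## 2 Model and Identification

### 2.1 Bounds with Exogenous and Endogenous Treatments

Let $D$ be a binary treatment and $Y_1,Y_0$ the potential outcomes. Put $Y=Y_D$ and $\Delta=Y_1-Y_0$. We fix a covariate value $x$, and all population quantities are conditional on $X=x$. Let $p=\Pr(D=1)\in(0,1)$, and let $F_d$ be the distribution function of $Y$ given $D=d$.

For distribution functions $G$ and $H$, define
$$
\Pi(y,\delta)=G(y)-H(y-\delta),\qquad L_{G,H}(\delta)=\sup_y\Pi(y,\delta).
$$
Let $\mathcal F(G,H)$ be the set of functions $F(\delta)=\Pr(A-B<\delta)$, where $(A,B)$ is any pair with $\Pr(A\le\cdot)\ge G$ and $\Pr(B\le\cdot)\le H$. Makarov's theorem states that
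$$
\min_{F\in\mathcal F(G,H)}F(\delta)=L_{G,H}(\delta). \tag{2.1}
$$
The minimum is attained by $B=H^{-1}(V)$ and $A=G^{-1}(V+L_{G,H}(\delta)\bmod 1)$, with $V$ uniform on $(0,1)$.

We state results for lower bounds. Upper bounds follow from the identity $\Pr(\Delta\le\delta)=1-\Pr(-\Delta<-\delta)$. Under unconfoundedness, the relevant class is $\mathcal F(F_1,F_0)$ for $\Delta$ and $\mathcal F(F_0,F_1)$ for $-\Delta$.

For an endogenous treatment, Lee (2021) imposes the following conditions.

**Assumption 2.1.** $\Pr(Y_d\le y\mid D=1)\le\Pr(Y_d\le y\mid D=0)$ for all $d$ and $y$.

**Assumption 2.2.** $\Pr(Y_1\le y\mid D=d)\le\Pr(Y_0\le y\mid D=d)$ for all $d$ and $y$.

Let $Q_d=L_{F_d,F_d}$. For $t>0$, $Q_d(t)$ is the largest mass that $F_d$ gives to a half-open interval of length $t$. Thus $Q_d$ is Lévy's concentration function.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2,*
$$
L_{F_1,F_0}(\delta)\le\Pr(\Delta<\delta)\le\Pr(\Delta\le\delta)\le 1-pQ_1(-\delta)-(1-p)Q_0(-\delta).
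$$
*For each $\delta$, each outer inequality is an equality in some model that satisfies both assumptions and generates the law of $(Y,D)$.*

The lower bound is Lee's. His upper bound uses the concentration function of the pooled distribution $pF_1+(1-p)F_0$, and so forces both groups to use the same interval. For example, let $p=1/2$, $F_0=N(0,1)$, $F_1=N(m,1)$ with $m\ge0$, and $\delta=-4$. The sharp bound is 0.046, while the pooled bound tends to 0.523 as $m\to\infty$. Conditioning on selection before applying (2.1) is a familiar device (e.g., Kim 2014b).

### 2.2 Contact Sets with Arbitrary Marginals

For $F\in\mathcal F(G,H)$ and $\epsilon\ge0$, define
$$
\mathcal C_\epsilon(F)=\{(G(a),H(b)):\ a,b\in\mathbb R,\ F(a-b)\le G(a)-H(b)+\epsilon\}.
$$
The *contact set* $\mathcal C_0(F)$ records the ranks of the optimizers at those effect sizes where $F$ equals the bound. If $G=H$ is uniform, the union of these sets over $F$ is the triangle $\{0\le v\le u\le1\}$.

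Call a planar set *increasing* if $(u-u')(v-v')\ge0$ for any two of its points, and *decreasing* if this product is always at most zero.

**Theorem 2.2.** *For any $G$, $H$, and $F\in\mathcal F(G,H)$, the set $\mathcal C_0(F)$ is the union of an increasing and a decreasing subset of $\{v\le u\}$. The same holds for every Hausdorff limit of sets $\mathcal C_{\epsilon_n}(F_n)$, where $\epsilon_n\to0$, $F_n\in\mathcal F(G_n,H_n)$, and $G_n,H_n$ are arbitrary.*

Lemma A.2 shows that both pieces can be present at once.

### 2.3 Contact Sets with Regular Marginals

We now allow the bound to be an average. Let $(S,\mu)$ be a probability space of strata, and let $(G_s,H_s)$ depend measurably on $s$. Put
$$
L_s=L_{G_s,H_s},\qquad L=\int L_s\,d\mu,\qquad \mathcal F=\Big\{\int F_s\,d\mu:\ F_s\in\mathcal F(G_s,H_s)\text{ measurable in }s\Big\}.
$$
The coupling given after (2.1) shows that $\min_{F\in\mathcal F}F(\delta)=L(\delta)$. One stratum gives the usual bound, and two strata give the upper bound in Theorem 2.1. When only some covariates define the subpopulation, the strata can be the values of the others.

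**Assumption 2.3.** Each $G_s$ and $H_s$ has a density, $g_s$ and $h_s$ respectively.

(i) These densities share a nondecreasing modulus of continuity $\omega$ on all of $\mathbb R$, with $\omega(0+)=0$.

(ii) The sets $\{g_s>0\}$ and $\{h_s>0\}$ are intervals.

Normal and lognormal marginals satisfy this assumption, as do all continuous unimodal densities. It does not require unique optimizers.

Call a compact interval $J=[\underline\delta,\bar\delta]$ *informative* if the strata with $L_s(\underline\delta)>0$ and $L_s(\bar\delta)<1$ have positive measure. With one stratum, this means that $0<L<1$ on $J$.

**Theorem 2.3.** *Let Assumption 2.3 hold and let $J$ be informative. There is $c>0$ such that, for all $F\in\mathcal F$ and $\delta,\delta'\in J$,*
$$
\{F(\delta)-L(\delta)\}+\{F(\delta')-L(\delta')\}\ge c\,|\delta-\delta'|.
$$
*In particular, $F$ equals $L$ at no more than one point of $J$.*

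The next result says that, where $F$ is close to the bound, it is almost no smaller than the value of the bound at a single point further to the right. With $c$ from Theorem 2.3, define
$$
\eta(w)=w\inf_{k\in\{2,3,\dots\}}\Big\{\frac2k+\frac{8k}{c}\,\omega\Big(\frac{2kw}{c}\Big)\Big\}. \tag{2.2}
$$
Then $\eta(w)=o(w)$ as $w\downarrow0$. If $\omega$ is linear, choosing $k\asymp w^{-1/3}$ gives $\eta(w)=O(w^{4/3})$.

**Theorem 2.4.** *Under the conditions of Theorem 2.3, for every $F\in\mathcal F$ and $w>0$ there is $\delta_*\in J$ such that, for $\delta\in J$,*
$$
F(\delta)\le L(\delta)+w\quad\Longrightarrow\quad\delta\le\delta_*\ \text{ and }\ F(\delta)\ge L(\delta_*)-\eta(w).
$$

**Example 2.1.** Neither part of Assumption 2.3 can be dropped. Let $B$ be continuously distributed on $[0,1]$. Let $A=B+N$, where $N$ is independent of $B$ and uniform on $\{0,\dots,k-1\}$. Then $F(j)=j/k=G(j)-H(0)$, so $F$ touches the bound at $j=1,\dots,k-1$. If $B$ is uniform, only (i) fails. If $B$ has density $6y(1-y)$, only (ii) fails.

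## 3 Estimation and Confidence Bands

Given estimators of $G$ and $H$, let
$$
\hat L_n(\delta)=\sup_y\{\hat G_n(y)-\hat H_n(y-\delta)\}.
$$
The rate $r_n$ and the variance share $\lambda$ of $\hat G_n$ are defined as follows.

- For empirical distribution functions of independent samples of sizes $n_1$ from $G$ and $n_0$ from $H$, let $r_n=(1/n_1+1/n_0)^{-1/2}$ and $\lambda=\lim n_0/(n_0+n_1)$.
- For Lee's kernel estimators of $F_1$ and $F_0$, with kernel $K$, bandwidth $b_n$, and $d_x$ covariates of density $f_X$, let $r_n^2=nb_n^{d_x}f_X(x)p(1-p)/\int K^2$ and $\lambda=1-p$. Any estimator with $\hat r_n/r_n\to_p1$ can replace $r_n$.

We study two lower confidence bands:
$$
\hat L_n(\delta)-r_n^{-1}\sqrt{\log(2/\alpha)/2},\qquad\delta\in\mathbb R, \tag{3.1}
$$
$$
\hat L_n(\delta)-r_n^{-1}z_{1-\alpha}\,\hat\sigma_n(\delta),\qquad\delta\in J. \tag{3.2}
$$
Here $\hat\sigma_n/r_n$ is the pointwise standard error. With one stratum and a unique optimizer,
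$$
\hat\sigma_n^2=\lambda\hat u(1-\hat u)+(1-\lambda)\hat v(1-\hat v),
$$
where $\hat u$ and $\hat v$ are the values of $\hat G_n$ and $\hat H_n$ at a sample optimizer. Thus (3.2) is the usual pointwise limit. For a two-sided band, use level $\alpha/2$ for each of $\Delta$ and $-\Delta$.

## 4 Asymptotic Theory

### 4.1 Inference with Arbitrary Marginals

Let $Z(u,v)=\sqrt\lambda\,\mathbb B_1(u)-\sqrt{1-\lambda}\,\mathbb B_0(v)$, where $\lambda\in[0,1]$. The marginals $G_n,H_n$ may vary with $n$.

**Assumption 4.1.** We have $r_n\to\infty$, and there are processes $Z_n\Rightarrow Z$ in $l^\infty([0,1]^2)$ such that, uniformly in $(a,b)$,
$$
r_n\{\hat G_n(a)-\hat H_n(b)-G_n(a)+H_n(b)\}=Z_n(G_n(a),H_n(b))+o_p(1).
$$

For two independent samples with $n_1,n_0\to\infty$, the quantile transform gives this assumption for every sequence of marginals, including those with atoms. For kernel estimators of fixed continuous marginals, it holds under the conditions of Theorems 4.1 and 4.4 of Lee (2021).

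Let $\psi_m(t)=\Pr(\max_{[0,m]}\mathbb B>t)$ for $t>0$. Then $\psi_1(t)=e^{-2t^2}$. For $0<m<1$, the Bachelier–Lévy formula gives
$$
\psi_m(t)=\Phi\Big(\frac{-t}{\sqrt{m(1-m)}}\Big)+e^{-2t^2}\,\Phi\Big(\frac{(2m-1)t}{\sqrt{m(1-m)}}\Big). \tag{4.1}
$$

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $t>0$ satisfy $2e^{-2t^2}<1$. Then*
$$
\limsup_n\sup_{F\in\mathcal F(G_n,H_n)}\Pr\big(\hat L_n(\delta)-t/r_n>F(\delta)\text{ for some }\delta\in\mathbb R\big)\le e^{-2t^2}+\psi_{\lambda\vee(1-\lambda)}(t)\le2e^{-2t^2}.
$$

Hence (3.1) has asymptotic simultaneous coverage of at least $1-\alpha$. With two independent samples, a subsequence argument makes this uniform over all marginals, all couplings, and all ratios $n_1/n_0$.

The theorem applies to both bounds under unconfoundedness and to the lower bound in Theorem 2.1. It does not apply to the upper bound in Theorem 2.1, where the two distribution functions in each supremum are estimated from the same observations.

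For two independent samples and $\lambda\in(0,1)$, let $e_\lambda(t)$ denote the left side of Theorem 4.1 with the supremum also taken over the marginals.

**Theorem 4.2.** *Consider two independent samples with $\lambda\in(0,1)$.*

*(i) $\lim_{\lambda\uparrow1}\liminf_{t\to\infty}e^{2t^2}e_\lambda(t)=2$.*

*(ii) $\lim_{t\to\infty}e^{2t^2}e_{1/2}(t)=3/2$.*

*(iii) If $G=H$ is uniform on $[0,1]$, then for $t>0$,*
$$
\liminf_n\Pr\big(\hat L_n(\delta)-t/r_n>L_{G,H}(\delta)\text{ for some }\delta\big)\ge\Big(\tfrac12+t\sqrt{2\pi\lambda(1-\lambda)}\Big)e^{-2t^2}.
$$

Part (i) shows that 2 is the best universal constant. By part (ii), the Smirnov critical value is insufficient at small levels even in balanced designs. Part (iii) shows that covering the bound itself costs an unbounded factor.

### 4.2 Inference with Regular Marginals

We return to the setting of Section 2.3 and fix the law of the observed data.

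**Theorem 4.3.** *Let Assumption 2.3 hold and let $J$ be informative. Suppose that $r_n\to\infty$ and that $r_n(\hat L_n-L)$ converges weakly in $l^\infty(J)$ to a centered Gaussian process with continuous paths and standard deviation $\sigma(\cdot)>0$. If $\sup_J|\hat\sigma_n-\sigma|\to_p0$, then*
$$
\lim_n\sup_{F\in\mathcal F}\Pr\big(\hat L_n(\delta)-z_{1-\alpha}\hat\sigma_n(\delta)/r_n>F(\delta)\text{ for some }\delta\in J\big)=\alpha.
$$

With one stratum, the convergence conditions follow from Assumption 4.1 if the optimizer is unique for each $\delta\in J$ (Appendix A.6). The next theorem needs neither uniqueness nor a limit distribution, and it holds at every sample size.

**Theorem 4.4.** *Let Assumption 2.3 hold and let $J$ be informative. Let $\hat\ell$ be any random nondecreasing function on $J$, with pointwise error $\beta=\sup_{\delta\in J}\Pr(\hat\ell(\delta)>L(\delta))$. For every $w>0$,*
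$$
\sup_{F\in\mathcal F}\Pr\big(\hat\ell(\delta)-\eta(w)>F(\delta)\text{ for some }\delta\in J\big)\le\beta+\Pr\big(\sup_J(\hat\ell-L)>w\big).
$$

Conversely, every band that is valid for all $F\in\mathcal F$ is a pointwise confidence limit for $L$, because the bound is attained.

To apply the theorem, suppose that $\hat\ell_n$ has pointwise error at most $\alpha+o(1)$ and that $\sup_J(\hat\ell_n-L)_+=O_p(1/r_n)$. Then $\hat\ell_n-\epsilon/r_n$ has simultaneous error at most $\alpha+o(1)$ for every $\epsilon>0$. If $\omega$ is linear, an overshoot of $o_p(r_n^{-3/4})$ is enough. The exponent behind this rate is sharp.

**Proposition 4.1.** *Take one stratum with $G=H=\Phi$, and let $J=[1,3]$ and $0<\alpha\le1/2$. There is $c_1>0$ such that the following holds for all small $w$. Some random nondecreasing $\hat\ell\le L+w$ has pointwise error $\alpha$, and yet, for some $F\in\mathcal F$, the function $\hat\ell-c_1w^{4/3}$ exceeds $F$ somewhere on $J$ with probability $2\alpha$.*

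Without Assumption 2.3, pointwise limits can fail badly. In Example 2.1 with two independent samples, $\hat L_n(j)\ge\hat G_n(j)$. The limiting error of (3.2) on $[1,k-1]$ is therefore at least
$$
\Pr\Big(\max_{0<j<k}\frac{\mathbb B(j/k)}{\sqrt{(j/k)(1-j/k)}}>z_{1-\alpha}\Big).
$$
This tends to one as $k\to\infty$, by the law of the iterated logarithm. Band (3.1) remains valid.

## 5 An Analytical Example

In Lee's Monte Carlo design, under his null hypothesis and at $x=0$, we have $F_1=F_0=\Phi$ and $p=1/2$. For $\delta>0$ the optimizer is $\delta/2$, so that
$$
L(\delta)=2\Phi(\delta/2)-1,\qquad\sigma^2(\delta)=\{1-L(\delta)^2\}/4.
$$
At $\delta=0$ every $y$ is an optimizer. A constant-width band for $L$ on the whole line, which is what Lee's bootstrap targets, thus needs at least the Smirnov critical value.

**Table 1.** Limiting margins multiplied by $r_n$, at 2.5% per side

| Band | Range | Margin |
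|---|---|---|
| Two DKW inequalities (empirical distribution functions) | $\mathbb R$ | 2.09 |
| Band (3.1) | $\mathbb R$ | 1.48 |
| Constant-width band covering $L$ | $\mathbb R$ | at least 1.358 |
| Band (3.2) | compact $J\subset(0,\infty)$ | $0.98\sqrt{1-L(\delta)^2}$ |

The last margin is at least 27% below the third throughout $J$. It equals 0.85 at $L=0.5$ and 0.43 at $L=0.9$. By contrast, the critical value of a studentized band that covers $L$ grows without bound as $J$ expands.

The advantage of (3.1) is its validity for all marginals. With uniform marginals and $p=1/2$, Theorem 4.2(iii) shows that at this level it is also narrower than any constant-width band that covers $L$.

A two-sided band must still pay for both sides. Let $q=\Phi(-\delta/2)\le1/4$. Couple the outcomes by exchanging the rank blocks $(0,2q)$ and $(1-2q,1)$ and leaving the other ranks fixed. Then $\Pr(\Delta<\delta)=\Pr(-\Delta<\delta)=L(\delta)$, so this population touches each bound.

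The two estimation errors converge to $Z(1-q,q)$ and $-Z(q,1-q)$, whose covariance is $-q^2<0$. By Slepian's inequality, using (3.2) at level $\beta$ on each side gives limiting error at least $2\beta-\beta^2$. Thus 1.96 is nearly exact for a 95% band, while the pointwise Imbens–Manski value 1.645 is not simultaneously valid.

## 6 Conclusion

The cost of simultaneous inference on a distribution of treatment effects depends on the contacts that one population can make with the bounds. For arbitrary marginals and two independent samples, it is asymptotically at most a factor of two relative to the Smirnov error probability. Under Assumption 2.3, on informative intervals, it vanishes to first order for each side of the band.

Three problems remain open: a finite-sample version of Theorem 4.1, the exact tail constant for a fixed $\lambda\ne1/2$, and a sharp distribution-free band for the upper bound in Theorem 2.1.

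## References

Caughey, D., A. Dafoe, X. Li, and L. Miratrix (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *JRSS B* 85.

Chen, Z. and X. Li (2024). Enhanced inference for distributions and quantiles of individual treatment effects in various experiments. arXiv:2407.13261.

Du, J. and X. Li (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53.

Embrechts, P., H. Liu, and R. Wang (2018). Quantile-based risk sharing. *Operations Research* 66.

Fan, Y. and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Fava, B. (2024). Predicting the distribution of treatment effects: a covariate-adjustment approach. arXiv:2407.14635, revised 2026.

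Firpo, S., A. Galvao, and T. Parker (2023). Uniform inference for value functions. *Journal of Econometrics* 235.

Firpo, S. and G. Ridder (2019). Partial identification of the treatment effect distribution and its functionals. *Journal of Econometrics* 213.

Frank, M., R. Nelsen, and B. Schweizer (1987). Best-possible bounds for the distribution of a sum: a problem of Kolmogorov. *Probability Theory and Related Fields* 74.

Imai, S. and Y. Okamoto (2026). Uniform confidence bands for infinite-dimensional partially identified parameters. arXiv:2606.21224.

Imbens, G. and C. Manski (2004). Confidence intervals for partially identified parameters. *Econometrica* 72.

Kim, J. H. (2014a). Identifying the distribution of treatment effects under support restrictions. arXiv:1410.5885.

Kim, J. H. (2014b). Partial identification of distributional parameters in triangular systems. arXiv:1411.2056.

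Lee, S. (2021). Partial identification and inference for conditional distributions of treatment effects. arXiv:2108.00723.

Makarov, G. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications* 26.

Piterbarg, V. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. AMS.

Ruiz, G. and O. H. M. Padilla (2022). Non-asymptotic confidence bands on the probability an individual benefits from treatment (PIBT). arXiv preprint.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability* 14.

## Appendix A. Mathematical Proofs

### A.1 Proof of Theorem 2.1

Assumption 2.1 gives $\Pr(Y_1\le\cdot)\ge F_1$ and $\Pr(Y_0\le\cdot)\le F_0$, so (2.1) yields the lower bound. Under Assumption 2.2, the function $\Pr(Y_0-Y_1<\cdot\mid D=d)$ belongs to $\mathcal F(F_d,F_d)$. Applying (2.1) in each group yields the upper bound.

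The two assumptions imply $F_1\le\Pr(Y_1\le\cdot\mid D=0)\le F_0$. To attain the lower bound, let $(Y_1,Y_0)$ be independent of $D$, with marginals $(F_1,F_0)$ and the coupling that attains (2.1). To attain the upper bound, give both potential outcomes the marginal $F_d$ in group $d$, and use the coupling that attains $Q_d(-\delta)$.

Both models generate the observed law. In each, one assumption holds with equality and the other reduces to $F_1\le F_0$. ∎

### A.2 Proof of Theorem 2.2

By the distributional transform, $A$ and $B$ are quantile transforms of uniform variables $U$ and $V$. Replacing them by $G^{-1}(U)\ge A$ and $H^{-1}(V)\le B$ lowers $F$ and enlarges $\mathcal C_\epsilon(F)$. We may therefore assume $A\sim G$ and $B\sim H$.

*Step 1: a median inequality.* Take three points $(u_j,v_j)\in\mathcal C_\epsilon(F)$, generated by pairs $(a_j,b_j)$. Set
$$
E_{1j}=\{A>a_j\},\qquad E_{2j}=\{B\le b_j\},\qquad E_{3j}=\{A-B<a_j-b_j\}.
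$$
For each $j$, these three events cover the sample space, and their probabilities sum to at most $1+\epsilon$. For each $i$, the events $E_{i1},E_{i2},E_{i3}$ are nested. Let $M_i$ be the middle one.

An outcome that lies in exactly $m$ of the $M_i$ lies in at least $\max(3,2m)\ge m+2$ of the nine events. Taking expectations gives $\sum_i\Pr(M_i)\le1+3\epsilon$. Since $\Pr(E_{3j})\ge u_j-v_j$, we obtain
$$
\operatorname{med}_j(u_j-v_j)\le\operatorname{med}_ju_j-\operatorname{med}_jv_j+3\epsilon. \tag{A.1}
$$
Also $v\le u+\epsilon$ on $\mathcal C_\epsilon(F)$. Each set $\mathcal C$ in the theorem therefore lies in $\{v\le u\}$ and satisfies (A.1) with $\epsilon=0$.

*Step 2: the decomposition.* Let $\mathcal C^-$ consist of the points $(u,v)\in\mathcal C$ that have a *witness*, meaning a point $(u'',v'')\in\mathcal C$ with $u''<u$ and $v''>v$. By construction, $\mathcal C\setminus\mathcal C^-$ is increasing. Suppose that $\mathcal C^-$ contains $(u,v)$ and $(u',v')$ with $u<u'$ and $v<v'$.

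If $u-v\le u'-v'$, add a witness for $(u,v)$. For these three points, the median difference is $u-v$, the median first coordinate is $u$, and the median second coordinate exceeds $v$. This contradicts (A.1).

If $u-v>u'-v'$, add a witness for $(u',v')$. Now the median difference is $u'-v'$, the median second coordinate is $v'$, and the median first coordinate is below $u'$. This also contradicts (A.1). Hence $\mathcal C^-$ is decreasing. ∎

### A.3 Proofs of Theorems 2.3 and 2.4

The following is a dual bound of the kind used by Kim (2014a). It is a discrete relative of the quantile inequality of Embrechts et al. (2018).

**Lemma A.1.** *Let $F\in\mathcal F(G,H)$ and $\delta<\delta'$. If $y_{j+1}-y_j\ge\delta'-\delta$ for $1\le j<k$, then*
$$
(k-1)F(\delta)+F(\delta')\ge\sum_{j=1}^k\Pi(y_j,\delta').
$$

*Proof.* We have $\Pi(y_j,\delta')\le\Pr(A\le y_j<B+\delta')$. The interval $[A,B+\delta')$ is empty if $A-B\ge\delta'$. It contains at most one $y_j$ if $A-B\ge\delta$, and it never contains more than $k$. Take expectations. ∎

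*Proof of Theorem 2.3.* We may assume $\underline\delta<\bar\delta$. Fix a stratum with $0<L_s<1$ on $J$, and drop $s$ from $G,H,g,h,\Pi$. Since $\Pi(y,\delta)\to0$ as $|y|\to\infty$ uniformly on $J$, the set
$$
\mathcal K=\{(a,\delta):\delta\in J,\ \Pi(a,\delta)=L_s(\delta)\}
$$
is compact and has a point for every $\delta\in J$.

On $\mathcal K$, the first-order condition gives $g(a)=h(a-\delta)$. Also $G(a)>0$ and $H(a-\delta)<1$. If the two densities vanished, Assumption 2.3(ii) would force $G(a)=1$ and $H(a-\delta)=0$, contradicting $L_s(\delta)<1$. Thus $m_s=\min_{\mathcal K}g(a)>0$. Choose $t_s>0$ with $\omega(t_s)\le m_s/2$.

Let $(a,\delta),(a',\delta')\in\mathcal K$ with $e=\delta'-\delta>0$. Put
$$
b=a-\delta,\qquad b'=a'-\delta',\qquad y_1=a\wedge a',\qquad y_2=(a+e)\vee a'.
$$
Then $y_2-y_1\ge e$ and $y_2-\delta'=b\vee b'$. Lemma A.1 with $k=2$ rearranges to
$$
(F_s-L_s)(\delta)+(F_s-L_s)(\delta')\ge\{G(y_2)-G(a\vee a')\}+\{H(b\wedge b')-H(y_1-\delta')\}.
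$$

The terms in braces are the masses of two intervals. Their lengths are $(a+e)\vee a'-a\vee a'$ and $(a+e)\wedge a'-a\wedge a'$, which are nonnegative and sum to $e$. Each interval has an endpoint where the relevant density is at least $m_s$. The right side is therefore at least
$$
\frac{m_s}{2}\min\Big(\frac e2,t_s\Big)\ge c_se,\qquad\text{where }c_s=\frac{m_s}{2}\min\Big(\frac12,\frac{t_s}{\bar\delta-\underline\delta}\Big).
$$

For some integer $j$, the strata with $c_s\ge1/j$ have outer measure $\theta>0$. The left side is measurable in $s$ and nonnegative in every stratum. Integrating proves the result with $c=\theta/j$. ∎

*Proof of Theorem 2.4.* Let $\mathcal N=\{\delta\in J:F(\delta)\le L(\delta)+w\}$. If this set is empty, there is nothing to prove. Otherwise, let $\delta_*=\sup\mathcal N$. It belongs to $\mathcal N$ because $F$ is left-continuous and $L$ is nondecreasing.

The conclusion is immediate at $\delta_*$. For any other $\delta\in\mathcal N$, Theorem 2.3 gives $e=\delta_*-\delta\le2w/c$. We claim that in every stratum, for each $k\ge2$,
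$$
(k-1)F_s(\delta)+F_s(\delta_*)\ge kL_s(\delta_*)-2k^2e\,\omega(ke). \tag{A.2}
$$
This is trivial if $L_s(\delta_*)=0$. Otherwise $\Pi(\cdot,\delta_*)$ has a maximizer $a$, and $|\partial_y\Pi(y,\delta_*)|\le2\omega(|y-a|)$. Lemma A.1 with $y_j=a+(j-1)e$ then gives (A.2).

Integrating (A.2) and using $F(\delta_*)\le L(\delta_*)+w$ yields
$$
L(\delta_*)-F(\delta)\le\frac{w+2k^2e\,\omega(ke)}{k-1}\le\frac{2w}{k}+4ke\,\omega(ke).
$$
Substitute $e\le2w/c$ and minimize over $k$. ∎

### A.4 Proof of Theorem 4.1

*Step 1: a Gaussian comparison.* Let $\Gamma\subset[0,1]^2$ be increasing, and suppose that $\tau=\lambda u+(1-\lambda)v\le m$ on $\Gamma$. We claim that
$$
\Pr\big(\sup_\Gamma Z>t\big)\le\psi_m(t)\qquad\text{whenever }\psi_m(t)<1/2. \tag{A.3}
$$
By path continuity, it suffices to consider a finite, nonempty $\Gamma$ on which $Z$ has positive variance.

Put $\gamma(u,v)=\sqrt{\lambda(1-\lambda)}\,(u-v)$, and let $\xi\sim N(0,1)$ be independent of $Z$. At points $(u,v)\le(u',v')$, the covariance of $Z+\xi\gamma$ is
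$$
\lambda u(1-u')+(1-\lambda)v(1-v')+\lambda(1-\lambda)(u-v)(u'-v')=\tau(1-\tau').
$$
Thus $Z+\xi\gamma$ on $\Gamma$ is a Brownian bridge observed at the times $\tau$.

Ehrhard's (1983) inequality states that, for a Gaussian measure $P$, the set function $\Phi^{-1}\circ P$ is concave under Minkowski combinations of convex sets. Hence
$$
\varphi(a)=\Phi^{-1}\big(\Pr(Z+a\gamma\le t\text{ on }\Gamma)\big)
$$
is concave. It never equals $+\infty$, and it is finite near zero because $t>0$. Let $\kappa$ be a supergradient at zero. Then
$$
\tfrac12<1-\psi_m(t)\le\mathbb E\,\Phi(\varphi(\xi))\le\mathbb E\,\Phi(\varphi(0)+\kappa\xi)=\Phi\Big(\frac{\varphi(0)}{\sqrt{1+\kappa^2}}\Big).
$$
It follows that $\varphi(0)>0$. The last term is therefore at most $\Phi(\varphi(0))$, which proves (A.3).

A decreasing subset of $\{v\le u\}$ becomes increasing under the map $u\mapsto1-u$, which preserves the law of $Z$. On such a set, $\lambda(1-u)+(1-\lambda)v\le\lambda\vee(1-\lambda)$. So (A.3) applies to it with $m=\lambda\vee(1-\lambda)$.

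*Step 2: localization.* Take any $F_n\in\mathcal F(G_n,H_n)$, and let $\mathcal C_n=\mathcal C_{\epsilon_n}(F_n)$ with $\epsilon_n=r_n^{-1/2}$. This set is nonempty, as is seen by letting $a\to\infty$ and $b\to-\infty$. Failure means that
$$
\sup_{a,b}\ r_n\{\hat G_n(a)-\hat H_n(b)-F_n(a-b)\}>t.
$$
Pairs with $F_n(a-b)-G_n(a)+H_n(b)>\epsilon_n$ contribute at most $O_p(1)-r_n^{1/2}$ to this supremum. By (2.1), the remaining pairs contribute at most $\sup_{\mathcal C_n}Z_n+o_p(1)$.

Every subsequence has a further subsequence along which the closures of $\mathcal C_n$ converge in Hausdorff distance to a compact set $\mathcal C$. Since $Z$ has continuous paths, $\sup_{\mathcal C_n}Z_n\Rightarrow\max_{\mathcal C}Z$ along it. The limiting failure probability is thus at most $\Pr(\max_{\mathcal C}Z>t')$ for every $t'<t$.

Split $\mathcal C$ as in Theorem 2.2, apply Step 1 to the two pieces, and let $t'\uparrow t$. ∎

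### A.5 Proof of Theorem 4.2

Let $\Gamma_0=\{(s,s):0\le s\le1\}$. Let $\Gamma_1$ be either the horizontal segment $\{(u,v_0):v_0\le u\le1\}$ with $0<v_0<1$, or the segment $\{(1-s,s):0\le s\le1/2\}$. In the second case, set $v_0=1/2$. Write $E_i=\{\max_{\Gamma_i}Z>t\}$.

**Lemma A.2.** $e_\lambda(t)\ge\Pr(E_0\cup E_1)$.

*Proof.* Let $(A,B)$ take $k$ equally likely values, each represented by an interval $[B,A]$ of positive length. Place these intervals one at a time, each to the left or to the right of all its predecessors, at distance greater than 1. Make each new interval longer, by more than 1, than the convex hull of its predecessors. Let $G,H$ be the marginals.

Since $F(0)=0$, choosing $a=b$ outside the intervals shows that $(i/k,i/k)\in\mathcal C_0(F)$ for all $i$.

Suppose that the first $j$ intervals placed occupy positions $i+1,\dots,i+j$ from the left. Let $a$ be the right end of their hull, and let $b$ be its left end minus 1. Then $G(a)=(i+j)/k$, $H(b)=i/k$, and $F(a-b)=j/k$. Thus $((i+j)/k,i/k)$ is also a contact point.

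For the horizontal segment, start at position $\lfloor kv_0\rfloor+1$ and fill the right side first. For the other segment, start in the middle and alternate sides. In each case, $\mathcal C_0(F)$ contains a finite set $\Gamma^k$ that converges to $\Gamma_0\cup\Gamma_1$ as $k\to\infty$. The central limit theorem gives $e_\lambda(t)\ge\Pr(\max_{\Gamma^k}Z>t)$. Let $k\to\infty$ and use path continuity. ∎

**Lemma A.3.** *For $t\ge1$, $\Pr(E_0\cap E_1)\le Ct^{-1}e^{-2t^2}$, where $C$ depends only on $\lambda$.*

*Proof.* We use the double-sum method (Piterbarg 1996). Parametrize the segments as $(v_0+s,v_0+s)$ and $(v_0+s',v_0-\iota s')$, where $\iota\in\{0,1\}$. Let $W(s,s')$ be the average of $Z$ at these two points. Then $E_0\cap E_1\subset\{\max W>t\}$.

The variance of $\{\mathbb B(a)+\mathbb B(b)\}/2$ is at most $1/4-|a-b|/4$. Therefore, for some $c'\in(0,1/16]$ depending only on $\lambda$,
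$$
\operatorname{Var}W(s,s')\le\tfrac14-\tfrac14\{\lambda|s-s'|+(1-\lambda)|s+\iota s'|\}\le\tfrac14-c'(|s|+|s'|).
$$
Moreover, the variance of an increment of $W$ is at most the $l^1$ distance between its arguments.

Consider a cell of side $t^{-2}$ on which $\operatorname{Var}W\le1/4-\theta$, with $0\le\theta\le1/8$. Regress $W$ on its value $W_0$ at a point of maximal variance in the cell. The regression coefficients are at most one in absolute value, so $\max W\le|W_0|+M/t$ on the cell. Here $M\ge0$ is $t$ times the maximal residual and is independent of $W_0$.

Dudley's entropy bound and Borell's inequality give $\Pr(M>y)\le Ce^{-y^2/C}$. Apply the normal tail bound to $W_0$ on the event $\{M\le t^2/2\}$, using $(t-M/t)^2\ge t^2-2M$. This gives
$$
\Pr\big(\max_{\rm cell}W>t\big)\le Ct^{-1}e^{-t^2/(1/2-2\theta)}\,\mathbb Ee^{8M}+Ce^{-t^4/(4C)}\le C't^{-1}e^{-(2+8\theta)t^2}.
$$
For a grid cell whose corner nearest the origin is $(i,j)t^{-2}$, take $\theta=c'(|i|+|j|)t^{-2}$. Summing the resulting geometric series proves the lemma. ∎

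Since $Z$ is a Brownian bridge on $\Gamma_0$, the two lemmas give
$$
e^{2t^2}e_\lambda(t)\ge1+e^{2t^2}\Pr(E_1)-C/t. \tag{A.4}
$$

*Proof of (i).* Fix $\rho>0$ and use the horizontal segment with $v_0=1/2-\rho/(4t)$. Let
$$
\zeta=\sqrt{1-\lambda}\,\mathbb B_0(v_0),\qquad\nu=\lambda+4\operatorname{Var}\zeta=1-\frac{(1-\lambda)\rho^2}{4t^2}.
$$
Conditioning on $\zeta$ gives
$$
\Pr\Big(\max_{0\le u\le1}Z(u,v_0)>t\Big)\ge\mathbb Ee^{-2(t+\zeta)^2/\lambda}=\sqrt{\lambda/\nu}\;e^{-2t^2/\nu}.
$$
By (A.3) and (4.1), the part $u\le v_0$ contributes at most $\psi_{v_0}(t)=\{\Phi(-\rho)+o(1)\}e^{-2t^2}$. Hence (A.4) yields
$$
\liminf_{t\to\infty}e^{2t^2}e_\lambda(t)\ge1+\sqrt\lambda\,e^{-(1-\lambda)\rho^2/2}-\Phi(-\rho).
$$
Let $\lambda\uparrow1$ and then $\rho\to\infty$. Theorem 4.1 supplies the matching upper bound.

*Proof of (ii).* Use the second segment. The process $s\mapsto Z(1-s,s)$ is a Brownian bridge, so
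$$
\Pr(E_1)=\psi_{1/2}(t)=\tfrac12e^{-2t^2}+\Phi(-2t).
$$
Combine (A.4) with Theorem 4.1.

*Proof of (iii).* Here $L_{G,H}(u-v)=u-v$ for $0\le v\le u\le1$. The limit inferior is therefore at least $\Pr(E_+)$, where $E_\pm$ is the event that $Z$ exceeds $t$ somewhere on $\{\pm(u-v)\ge0\}$.

By time reversal, $E_+$ and $E_-$ have the same probability. Both contain $E_0$. Thus $2\Pr(E_+)\ge\Pr(E_+\cup E_-)+e^{-2t^2}$. Conditioning on $\max(-\mathbb B_0)$, which has density $4ye^{-2y^2}$, gives
$$
\begin{aligned}
\Pr(E_+\cup E_-)&\ge\int_0^\infty4y\,e^{-2y^2-2(t-y\sqrt{1-\lambda})^2/\lambda}\,dy\\
&\ge e^{-2t^2}\int_{-\infty}^\infty4y\,e^{-2(y-t\sqrt{1-\lambda})^2/\lambda}\,dy=2t\sqrt{2\pi\lambda(1-\lambda)}\,e^{-2t^2}.
\end{aligned}
$$
This proves (iii). ∎

### A.6 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* The process $T_n=r_n(\hat L_n-L)/\hat\sigma_n$ converges weakly to a continuous process $T$ with standard normal marginals. Take any $F_n\in\mathcal F$. With probability tending to one, no failure occurs outside
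$$
\mathcal N_n=\{\delta\in J:F_n(\delta)-L(\delta)\le r_n^{-1/2}\}.
$$
By Theorem 2.3, the diameter of $\mathcal N_n$ tends to zero. Along subsequences, these sets are either empty or converge to a point $\delta_0$.

Since $F_n\ge L$, failure on $\mathcal N_n$ implies $\sup_{\mathcal N_n}T_n>z_{1-\alpha}$. This event has limiting probability at most $\Pr(T(\delta_0)\ge z_{1-\alpha})=\alpha$. For the reverse inequality, choose $F$ to attain $L$ at one fixed point of $J$. ∎

We also verify the sufficient condition stated after the theorem. With unique optimizers $y(\delta)$, the compact set $\mathcal K$ of Appendix A.3 is the graph of $y(\cdot)$, so $y(\cdot)$ is continuous. By compactness, $\epsilon$-optimizers approach $y(\delta)$ uniformly on $J$ as $\epsilon\downarrow0$. Assumption 4.1 and asymptotic equicontinuity then give
$$
r_n(\hat L_n-L)(\delta)=Z_n\big(G(y(\delta)),H(y(\delta)-\delta)\big)+o_p(1)
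$$
uniformly on $J$. They also give uniform consistency of $\hat u$ and $\hat v$. Both population ranks lie in $(0,1)$ because the densities are positive on $\mathcal K$, so $\sigma>0$.

*Proof of Theorem 4.4.* Fix $F$ and take the nonrandom point $\delta_*$ from Theorem 2.4. Suppose that $\hat\ell\le L+w$ on $J$ and that $\hat\ell(\delta)-\eta(w)>F(\delta)$ for some $\delta\in J$. Then $F(\delta)\le L(\delta)+w$. Theorem 2.4 and monotonicity give
$$
\hat\ell(\delta_*)\ge\hat\ell(\delta)>F(\delta)+\eta(w)\ge L(\delta_*).
$$
The event $\hat\ell(\delta_*)>L(\delta_*)$ has probability at most $\beta$. ∎

### A.7 Proof of Proposition 4.1

Write $A=\Phi^{-1}(U)$ and $B=\Phi^{-1}(V)$. For any $\delta$, the inequality $U-V\ge L(\delta)$ implies $A-B\ge\delta$. Moreover, $A-B\ge2$ if and only if
$$
U-V\ge\pi(V),\qquad\text{where }\pi(v)=\Phi(\Phi^{-1}(v)+2)-v.
$$
The function $\pi$ is strictly concave. It attains its maximum $L(2)$ at $v_1=\Phi(-1)=\{1-L(2)\}/2$, and $\pi''(v_1)<0$.

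Set $\theta=2c_1w^{4/3}$ and $m=L(2)-\theta$. The set $\{\pi>m\}$ lies within $C\sqrt\theta$ of $v_1$. Cover it by $N\le4C\sqrt\theta/w+1$ consecutive blocks of length $w/2$. For small $w$, these blocks lie in $(0,1-L(2))$, and $\theta<w/2$.

Let $R$ shift each block cyclically to the right by $\theta$ and fix all other points. With $V$ uniform, $U=R(V)+m\bmod1$ is also uniform. Define $\delta_1$ by $L(\delta_1)=L(2)-w/2$. Apart from the event $V\ge1-m$, which has mass $m$, there are three cases.

- Outside the blocks, $U-V=m\ge\pi(V)$, so $A-B\ge2$.
- At points of a block that do not wrap around, $U-V=L(2)$, so $A-B\ge2$.
- At points that wrap around, which have total mass $N\theta$, $U-V=L(\delta_1)$, so $A-B\ge\delta_1$.

If $c_1$ is small enough, it follows that
$$
F(\delta_1)\le L(2)-\theta,\qquad F(2)\le m+N\theta\le L(2)+4C\theta^{3/2}/w\le L(2)+w/2.
$$

On two disjoint events of probability $\alpha$ each, let $\hat\ell(\delta)$ equal, respectively,
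$$
\max\{L(\delta),\,L(2)\mathbf 1(\delta\ge\delta_1)\}\qquad\text{and}\qquad\max\{L(\delta),\,(L(2)+w)\mathbf 1(\delta\ge2)\}.
$$
Let $\hat\ell=L$ otherwise. Then $\hat\ell$ is nondecreasing and at most $L+w$. The two functions exceed $L$ on disjoint sets, so the pointwise error is $\alpha$.

After subtracting $\theta/2=c_1w^{4/3}$, the first function still exceeds $F$ at $\delta_1$, and the second still exceeds $F$ at 2. The simultaneous error is therefore $2\alpha$. ∎
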